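# Local Decoding of Adversarial Hidden Sub-populations for the Network Scale-Up Method in Bounded-Degree Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Network Scale-Up Method (NSUM) estimates the size of a hidden sub-population from the numbers of contacts, and of hidden contacts, that respondents report. Díaz-Aranda et al. asked what happens when an adversary places the hidden nodes after seeing a random network, and what further information can defeat an adversary. We show that following referrals to the respondents' contacts suffices. The network is uniformly random with a fixed degree distribution on $\{d,\dots,\Delta\}$, where $d\ge5$. The distribution must satisfy a matching condition, which is automatic if $\Delta\le d(d-2)/\ln d$.

With high probability, the following hold for all hidden sets simultaneously. First, a local algorithm determines who is hidden, with an expected number of mistakes that decays geometrically in the radius explored. Second, any prevalence $\rho\ge\rho_0$ can be estimated within a factor $1+\epsilon$, with probability $1-\delta$, from $O(\rho_0^{-1}\epsilon^{-b}\log(1/\delta))$ interviews, where $b=2+\ln(20\Delta/d)/\ln(d/4)$. The implied constant depends only on the degree distribution and is not explicit. The main step is a theorem on irregular random graphs: every bounded vector that is almost in the kernel of the adjacency matrix is almost zero.

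**Keywords:** Aggregated Relational Data; Network Scale-Up Method; Hidden Population; Local Decoding; Random Graphs; Error Bounds

## 1 Introduction

People often will not say whether they belong to a stigmatized group, but will say how many of their contacts do. NSUM [3, 15] turns such answers, called Aggregated Relational Data (ARD), into an estimate of the size of the group. Its basic weakness is that each hidden person is counted once per contact. A few well-connected people can therefore look the same as many poorly connected ones.

Díaz-Aranda et al. [9] analyzed two extremes. If an adversary builds both the $n$-node network and the hidden set, every deterministic estimator can be wrong by a factor $\Omega(\sqrt n)$. If the network is random and independent of the hidden set, $O(\log n)$ respondents estimate a constant prevalence accurately. They left open the case of a random network with a hidden set chosen afterwards. This case matters because an infection or a behavior that spreads along the edges is not independent of the network.

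Known corrections need other data or a model of the hidden set. Feehan and Salganik [11] sample the hidden sub-population itself. Laga et al. [16] estimate its relative degree under modeling assumptions. Dasgupta et al. [7] ask respondents to weight each contact by quantities such as that contact's degree. Nettasinghe and Krishnamurthy [17] poll along random walks, and their estimator retains a degree bias.

Recovering a set from sums over neighborhoods is also a decoding problem. Expander decoding [19, 22] handles every sufficiently small set, but the admissible fraction of nodes shrinks as the degrees grow. Message passing handles dense sets that are independent of a suitably chosen design [20]. Here the set may be both dense and adversarial, and the design is the network itself.

**Our Contributions.** We keep the two NSUM questions and allow the surveyor to follow referrals. Nobody reports their own status. The network is random with degrees between constants $d$ and $\Delta$, and satisfies a matching condition (Assumption 1).

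- For $d\ge3$, vectors in $[0,1]^n$ with nearly equal neighborhood sums are nearly equal (Theorem 1). The matching condition is necessary for this, apart from a boundary case.
- For $d\ge5$, one local decoder recovers every hidden set, with geometrically decaying error. False reports add only a proportional number of mistakes (Theorem 2). Thus indirect reporting does not protect privacy in these networks if the survey records who knows whom.
- For $d\ge5$, the number of interviews needed for error $1+\epsilon$ is polynomial in $1/\epsilon$, linear in $1/\rho_0$, and independent of $n$ (Theorem 3). In particular, the logarithmic sample size of [9] is attainable against an adversary who sees the network.
- The results cover truncated Poisson and scale-free degrees, with any constant upper cutoff and a large enough minimum degree (Section 4).

For regular graphs, Theorem 1 follows from the theorem of Backhausz and Szegedy [1] that almost eigenvectors are Gaussian. Regular networks, however, have no degree bias. Dembo and McKenzie [8] extend the Gaussian wave theory to trees of finite cone type, whereas the limiting tree of our networks has infinitely many cone types unless it is regular.

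We follow the plan of [1], which combines an entropy inequality with Gaussian smoothing. We condition that inequality on the whole random tree and analyze it through mean square errors, as in the proof of the entropy-power inequality by Verdú and Guo [21]. A separate argument excludes kernel vectors determined by the tree.

## 2 Model and Definitions

**Network model.** Fix a degree distribution $P_{\deg}$ with smallest value $d$, largest value $\Delta<\infty$, mean $\mu$, and generating function $\varphi$. Let $D\sim P_{\deg}$. The network $G$ is a uniformly random simple bidirectional graph on a set $V$ of $n$ nodes with prescribed degrees. These lie in the support of $P_{\deg}$, and their empirical distribution tends to $P_{\deg}$.

We write $A$ for the adjacency matrix, $N(v)$ for the neighbors of $v$, and $\|\cdot\|$ for the Euclidean norm. "With high probability" (w.h.p.) refers to $G$ as $n\to\infty$.

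We do not use the directed model of [9]. At constant mean degree, a constant fraction of its nodes are known to nobody, and an adversary could hide there.

**Sampling.** For a hidden set $H\subseteq V$, let $R_v=|N(v)|$ and $C_v=|N(v)\cap H|$. An *interview* with $v$ returns its list of contacts $N(v)$ and a count $\tilde C_v\in\{0,\dots,R_v\}$. The surveyor may interview a uniformly random node or any contact named so far. Contact lists are correct. We write $L$ for the number of *false reports*, that is, of nodes with $\tilde C_v\ne C_v$.

**Problem definition.** The adversary sees $G$ and then chooses $H$ and the false reports. It does not see the surveyor's random choices. The surveyor knows $P_{\deg}$ and wants to estimate the prevalence $\rho=h/n$, where $h=|H|$.

**Errors.** As in [9], an estimate $\hat\rho>0$ has error $\mathcal E=\max(\hat\rho/\rho,\rho/\hat\rho)$. A nonpositive estimate has infinite error.

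**Lower Bound without Referrals.** The following elementary statement formalizes the known degree bias [11].

**Proposition 1.** *Fix $m$ and $1<\beta<\sqrt{\Delta/d}$. Consider any method that sees only the true pairs $(R_v,C_v)$ of $m$ uniformly sampled nodes. W.h.p. there is a hidden set, with prevalence bounded away from zero, for which $\Pr[\mathcal E>\beta]\ge1/2-o(1)$.*

*Proof.* Fix a small $c>0$. Form $H_1$ by including each node of degree $d$ independently with probability $c\Delta/P_{\deg}(d)$. Form $H_2$ by including each node of degree $\Delta$ independently with probability $cd/P_{\deg}(\Delta)$. The prevalences tend to $c\Delta$ and $cd$.

In both cases, local convergence (Appendix A) shows that the empirical law of $(R_v,C_v)$ tends to that of $(D,\operatorname{Bin}(D,cd\Delta/\mu))$. So the two output distributions are at total variation distance $o(1)$. No output is within a factor $\beta$ of both prevalences. ∎

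## 3 Upper Bounds on the Error with Referrals in Random Networks

For $x\in[0,1]$, define
$$
\bar x=\varphi'(1-x)/\mu,\qquad M(x)=\varphi(1-\bar x)-\Pr[\operatorname{Bin}(D,x)\ge2].
$$
Bordenave, Lelarge and Salez proved that $\max M$ is the limiting fraction of nodes missed by a maximum matching [6, Theorem 2]. It is also the mass at zero of the limiting spectral measure of $A$ [5, Theorem 2]. When $d\ge2$, we have $M(0)=M(1)=0$.

**Assumption 1.** $d\ge3$, and $M(x)<0$ for all $0<x<1$.

This is a strict form of the requirement that $G$ have an almost perfect matching. Proofs not given in this section or the next are in the appendices.

### 3.1 Stability of Neighborhood Sums

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there is $\kappa>0$, depending only on $\varepsilon$ and $P_{\deg}$, such that w.h.p.*
$$
\|Af\|^2\le\kappa n\quad\Longrightarrow\quad\|f\|^2\le\varepsilon n
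\qquad\text{for all } f\in[-1,1]^V .
$$

The bound on the entries is essential. By Lemma 3 below, $A$ has a positive fraction of its eigenvalues in every neighborhood of zero, so it has no stable linear inverse.

The conclusion fails if $M$ is positive somewhere. In that case the eigenvectors with eigenvalues in $(-\sqrt\kappa,\sqrt\kappa)$ span a space of dimension at least $(\max M-o(1))n$. An extreme point of its intersection with the cube has at least that many entries equal to $\pm1$.

### 3.2 Upper Bound on the Error of the Decoder

The decoder has two phases. The first relaxes and rounds, as in Dinur and Nissim [10]. The second is a sampled version of expander decoding [19, 22].

1. Start from $z^0=0$ and make $\ell$ steps of
$$z^{k+1}=\operatorname{clip}_{[0,1]}\big(z^k+\Delta^{-2}A(\tilde C-Az^k)\big).$$
Set $H_0=\{u:z^\ell_u>1/2\}$.
2. Given $H_t$, choose five distinct neighbors of each node $u$ uniformly at random, independently of the past. A chosen neighbor $v$ *votes for* $u$ if $\tilde C_v>|(N(v)\setminus\{u\})\cap H_t|$. Let $H_{t+1}$ be the set of nodes with at least three votes.

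Let $W_t=H_t\triangle H$ be the set of misclassified nodes. Voting makes progress once this set is small.

**Lemma 1.** *Let $d\ge5$. There is $\sigma>0$, depending only on $\Delta$, such that w.h.p. the following holds for all $H$ and all reports. If $|W_t|\le\sigma n$, then*
$$
|W_{t+1}|\le\tfrac34|W_t|+\Delta L,\qquad
\mathbb E\big[|W_{t+1}|\bigm|H_t\big]\le\tfrac4d|W_t|+\Delta L .
$$

**Theorem 2.** *Let Assumption 1 hold with $d\ge5$. There are constants $\ell$ and $K\ge1$, depending only on $P_{\deg}$, such that w.h.p. the following holds for every $H\subseteq V$, every choice of $L$ false reports, and every $t\ge0$:*
$$
\mathbb E|H_t\triangle H|\le K\big((4/d)^t\,h+L\big).
$$
*Membership of a given node in $H_t$ can be decided with at most $K(5\Delta)^t$ interviews. If $L=0$, then $H_t=H$ for all $t\ge4\ln n$.*

*Proof.* Take $\sigma$ from Lemma 1, and take $\kappa$ from Theorem 1 with $\varepsilon=\sigma/4$. Put
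$$\ell=\lceil4\Delta^2/\kappa\rceil,\qquad c=\min\{\kappa/(8\Delta^2),\ \sigma/(4\Delta)\}.$$
If $L>cn$, the error bound is trivial for $K\ge1/c$. Assume $L\le cn$.

The first phase is projected gradient descent for $\frac12\|\tilde C-Az\|^2$ on $[0,1]^V$. The gradient is $\Delta^2$-Lipschitz. Hence, after $\ell$ steps, the objective exceeds its minimum by at most $\Delta^2\|z^*\|^2/(2\ell)$, where $z^*$ is a minimizer [2, Theorem 10.21]. Since $\|z^*\|^2\le n$ and $\|\tilde C-A\mathbf 1_H\|^2\le\Delta^2L$,
$$
\|A(z^\ell-\mathbf 1_H)\|^2\le4\Delta^2L+2\Delta^2n/\ell\le\kappa n .
$$
Theorem 1 gives $|W_0|\le4\|z^\ell-\mathbf 1_H\|^2\le\sigma n$.

Also, $z^\ell_u=0$ unless $u$ is within distance $2\ell$ of a hidden node or a false report. Therefore $|W_0|\le B(h+L)$, where $B=\Delta^{2\ell+1}$.

The first inequality of Lemma 1 keeps $|W_t|\le\sigma n$ for all $t$. The second then gives
$$\mathbb E|W_t|\le(4/d)^tB(h+L)+5\Delta L.$$
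If $L=0$, the first gives $|W_t|\le(3/4)^tn$, which is less than one for $t\ge4\ln n$.

Membership in $H_0$ takes at most $c_0=B$ interviews. Membership in $H_{t+1}$ takes at most $c_{t+1}=6+5(\Delta-1)c_t\le5\Delta c_t$ interviews. ∎

### 3.3 Sample Size

**Theorem 3.** *Let Assumption 1 hold with $d\ge5$, and put*
$$b=2+\frac{\ln(20\Delta/d)}{\ln(d/4)}.$$
*There is a constant $K'$, depending only on $P_{\deg}$, such that w.h.p. the following holds for all $\epsilon,\delta,\rho_0\in(0,1/2]$. A survey with at most*
$$
K'\rho_0^{-1}\epsilon^{-b}\ln(1/\delta)
$$
*interviews achieves $\Pr[\mathcal E>1+\epsilon]\le\delta$ for every $H$ with $\rho\ge\rho_0$ and every choice of at most $\epsilon h/K'$ false reports.*

*Proof.* We use multilevel sampling [12]. Put $\lambda=4/d$ and $q=5\Delta\lambda\ge20$. Let $J$ be the least integer with $\lambda^J\le\epsilon/(8K)$. For large $K'$ we have $L\le\lambda^Jh$, so Theorem 2 gives $\mathbb E|W_t|\le2K\lambda^th$ for $t\le J$.

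For a uniformly random node $u$, define
$$U_0=\mathbf 1[u\in H_0],\qquad U_t=\mathbf 1[u\in H_t]-\mathbf 1[u\in H_{t-1}].$$
Then $\mathbb EU_t^2=O(\lambda^t\rho)$ for $t\le J$, and $\sum_{t\le J}\mathbb EU_t$ is within $\epsilon\rho/4$ of $\rho$.

For each $t\le J$, average $m_t=\lceil m\lambda^tq^{-t/2}\rceil$ independent copies of $U_t$, using fresh decoder randomness for each copy. The sum of these averages has variance $O(\rho q^{J/2}/m)$. Take $m$ to be a large constant times $q^{J/2}/(\rho_0\epsilon^2)$. By Chebyshev's inequality, the sum is within $\epsilon\rho/2$ of $\rho$ with probability at least $3/4$. In that event $\mathcal E\le1+\epsilon$.

Since $q^J=O(\epsilon^{2-b})$, the number of interviews is
$$
O\Big(\sum_{t\le J}m_t(5\Delta)^t\Big)=O\big(mq^{J/2}+q^J\lambda^{-J}\big)=O(\rho_0^{-1}\epsilon^{-b}).
$$
Output the median of $O(\ln(1/\delta))$ independent repetitions. ∎

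For constant $\rho_0$ and $\epsilon$, and $\delta=n^{-\alpha}$, this is $O(\log n)$ interviews.

An interview can be simulated by $\Delta$ direct questions. The classical bound for estimating a proportion therefore requires $\Omega(\rho_0^{-1}\epsilon^{-2}\ln(1/\delta))$ interviews, for fixed $\rho_0,\epsilon,\delta\le1/4$ and large $n$. So the dependence on $\rho_0$ and $\delta$ is optimal. The exponent $b$ tends to the optimal value $2$ as $d$ grows with $\Delta/d$ bounded.

## 4 Upper Bounds for Poisson and Scale-Free Networks

**Lemma 2.** *Let $d\ge5$. Assumption 1 holds in each of the following cases.*

*(a) $\Delta\le d(d-2)/\ln d$.*

*(b) For some $\theta$, we have $\mathbb E[D\mid D\ge t]\le\theta t$ for all integers $d\le t\le\Delta$, and $d>2+2\theta\max(3,\ln d)$.*

For example, (a) covers every distribution with smallest degree $50$ and largest degree at most $600$.

### 4.1 Poisson Degrees

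Sparse Erdős–Rényi networks have Poisson degrees. We treat the truncated distribution.

**Corollary 1.** *Let $P_{\deg}$ be the Poisson distribution of mean $\lambda$ conditioned on $[d,\Delta]$, for any fixed $\Delta$. Theorems 1–3 hold if $d>2+2(1+\lambda/d)\max(3,\ln d)$.*

*Proof.* A Poisson variable $Z$ satisfies
$$\mathbb E[Z\mid Z\ge t]=\lambda+t\Pr[Z=t\mid Z\ge t]\le\lambda+t.$$
An upper cutoff lowers this mean. Apply Lemma 2(b) with $\theta=1+\lambda/d$. ∎

Some lower cutoff is needed. If $0<P_{\deg}(1)<1$, then w.h.p. some node $s$ of degree at least two has a leaf attached to each of its neighbors. As in the construction of [9], the set $\{s\}$ and the set of those leaves give identical reports at every node.

### 4.2 Scale-Free Degrees

**Corollary 2.** *For every $\gamma>2$ there is $d_0$ such that Theorems 1–3 hold for $P_{\deg}(k)\propto k^{-\gamma}$ on $[d,\Delta]$, for all fixed $\Delta\ge d\ge d_0$. For $\gamma=5/2$, one can take $d_0=21$.*

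*Proof.* Comparing sums with integrals gives $\mathbb E[D\mid D\ge t]\le\frac{\gamma-1}{\gamma-2}t+\gamma-1$. Apply Lemma 2(b) with $\theta=\frac{\gamma-1}{\gamma-2}+\frac{\gamma-1}d$. ∎

## 5 Conclusions and Future Work

In the random networks studied here, referrals remove the bias of NSUM for every placement of the hidden sub-population. They also reveal who its members are. The table summarizes the bounds.

| Case | Condition | Bound | Result |
|---|---|---|---|
| No referrals, fixed sample size | $d<\Delta$ | No error below $\sqrt{\Delta/d}$ can be guaranteed | Proposition 1 |
| Decoding with referrals | Assumption 1, $d\ge5$ | $O((4/d)^th+L)$ expected mistakes | Theorem 2 |
| Estimation with referrals | Assumption 1, $d\ge5$ | $O(\rho_0^{-1}\epsilon^{-b}\ln(1/\delta))$ interviews | Theorem 3 |

The constants, including the number $\ell$ of gradient steps, come from a compactness argument and may be very large. We have run no experiments and do not claim that the survey is practical. Explicit constants, the exponent $b=2$, unbounded degrees, and networks with many triangles remain open. So does the case in which every report is noisy.

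# Appendices

## A Resolvents on the Limiting Tree

Assumption 1 is in force in Appendices A and B.

Let $\mathbb T$ be the Galton–Watson tree whose root $o$ has $D$ children and whose other nodes have offspring generating function $\varphi'/\mu$. We use two standard facts [14]. First, $G$ converges locally in probability to $\mathbb T$. Second, $G$ can be generated by pairing half-edges uniformly and conditioning on simplicity, an event whose probability is bounded away from zero.

Number the neighbors of $o$ as $1,\dots,D$ in uniformly random order. Every local limit of finite graphs, with or without node labels, satisfies the *edge reversal* identity
$$
\mathbb E\sum_j\Psi(\mathbb T,o,j)=\mathbb E\sum_j\Psi(\mathbb T,j,o).\tag{1}
$$
Dividing either side by $\mu$ defines the *edge law*.

For adjacent $u,v$, let $\mathbb T_{u\to v}$ be the component of $u$, rooted at $u$, after deleting the edge $uv$. Under the edge law, the two *halves* $\mathbb T_{j\to o}$ and $\mathbb T_{o\to j}$ are independent and identically distributed.

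For $\eta>0$, the root entry of $(A_{\mathbb T_{u\to v}}-i\eta)^{-1}$ is $ig_{u\to v}$, where $0<g_{u\to v}\le1/\eta$. By the Schur complement formula [5, Proposition 4], these *messages* satisfy
$$
g_{u\to v}=\Big(\eta+\sum_{w\in N(u)\setminus\{v\}}g_{w\to u}\Big)^{-1}.\tag{2}
$$
We call the summands the *inputs* of $g_{u\to v}$. Write $g_j=g_{j\to o}$, $g_j'=g_{o\to j}$, and $a_u=(\eta+\sum_{w\in N(u)}g_{w\to u})^{-1}$. Then
$$
1/a_o=g_j+1/g_j',\qquad 1/a_j=g_j'+1/g_j.\tag{3}
$$
For $\Gamma=(A_{\mathbb T}-i\eta)^{-1}$, the same formula gives
$$
\Gamma_{uu}=ia_u,\qquad\Gamma_{oj}=a_og_j,\qquad
\Gamma_{jk}=i\big(g_j\mathbf 1[j=k]-a_og_jg_k\big).\tag{4}
$$

**Lemma 3.** *The variables $\ln g_1$, for $0<\eta\le1$, form a tight family.*

*Proof.* By (2), tightness of $g_1$ implies tightness of $1/g_1$. Suppose that $g_1$ is not tight. Then, along a sequence of values of $\eta$, we have $\Pr[g_1>t]\ge c>0$ with $t\to\infty$.

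Split $[1,t]$ into a growing number of intervals whose endpoint ratios tend to infinity, and take the least likely one. Along a subsequence, this gives $1\le s'<s\le t$ with
$$
s/s'\to\infty,\qquad\Pr[s'<g_1\le s]\to0,\qquad\Pr[g_1>s]\to x>0 .
$$
Call a message *large* if it exceeds $s$, and *small* if it is below $1/s$.

A large message has no large input. Hence $x\le\bar x$, and so $x<1$. A small message has an input above $(s-1)/\Delta$, which eventually exceeds $s'$. Hence a message is small with probability at most $1-\bar x+o(1)$.

Call a node *rich* if it receives at least two large messages, and *poor* if it receives only small ones. If $o$ is rich and $g_j$ is large, then $j$ is poor. Indeed, all inputs of $g_j$ are small, and $g_j'$ has a large input.

Give the edge $oj$ the weight $w_j=a_og_j=g_jg_j'/(1+g_jg_j')$. It is symmetric in the two endpoints, and $\sum_jw_j\le1$. With probability $1-o(1)$, no $g_j$ lies in $(s',s]$. In that event a rich root puts weight at least $1-(1+\Delta s')/s$ on edges with large $g_j$. By (1),
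$$
\Pr[o\text{ rich}]-o(1)\le\mathbb E\sum_jw_j\mathbf 1[j\text{ poor}]
=\mathbb E\sum_jw_j\mathbf 1[o\text{ poor}]\le\Pr[o\text{ poor}].
$$
In the limit, $\Pr[\operatorname{Bin}(D,x)\ge2]\le\varphi(1-\bar x)$. This says $M(x)\ge0$, a contradiction. ∎

**Lemma 4.** *Let $\psi$ be a square-integrable function of the unlabeled rooted tree. If $\sum_j\psi(\mathbb T,j)=0$ almost surely, then $\psi=0$.*

*Proof.* Write $\psi(v)$ for $\psi(\mathbb T,v)$. By (1), the operator $(\mathbf A\psi)(o)=\sum_j\psi(j)$ on square-integrable functions is self-adjoint, with norm at most $\Delta$. Let $\Pi$ be the projection onto its kernel. By density, it suffices to show that $\psi:=\Pi\phi$ vanishes whenever $\phi$ is real and depends only on a ball of some radius $r$. Note that $\psi$ is real.

For complex $\eta$ with positive real part, put $u_\eta=(\mathbf A-i\eta)^{-1}\phi$ and $\Gamma'=(A_{\mathbb T_{j\to o}}-i\eta)^{-1}$. Under the edge law, define
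$$
\xi_\eta=u_\eta(j)+\Gamma'_{jj}\,u_\eta(o)-\sum_{y\in\mathbb T_{j\to o}:\ \operatorname{dist}(y,j)\le r}\Gamma'_{jy}\,\phi(y).
$$

For real $\eta>\Delta$, both resolvents are given by Neumann series that converge in the supremum norm. On $\mathbb T_{j\to o}$, the bounded function $u_\eta$ solves
$$(A_{\mathbb T_{j\to o}}-i\eta)u_\eta=\phi-u_\eta(o)\mathbf 1_{\{j\}}.$$
Hence $\xi_\eta=\sum_{\operatorname{dist}(y,j)>r}\Gamma'_{jy}\phi(y)$, which is a function of $\mathbb T_{j\to o}$ alone.

The map $\eta\mapsto\xi_\eta$ is holomorphic with values in $L^2$, and the functions of $\mathbb T_{j\to o}$ form a closed subspace. By analytic continuation, $\xi_\eta$ lies in this subspace for every $\eta>0$.

Let $\eta\downarrow0$. The spectral theorem gives $-i\eta u_\eta\to\psi$ in $L^2$. The resolvent identity gives $\sum_y|\Gamma'_{jy}|^2=g_j/\eta$, so $\eta|\Gamma'_{jy}|\le\sqrt{\eta g_j}$. By Lemma 3,
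$$
-i\eta\,\xi_\eta-\big(\psi(j)+ig_j\psi(o)\big)\to0\quad\text{in probability}.
$$
Take imaginary parts and divide by $g_j$, again using Lemma 3. This shows that $\psi(o)$ is a function of $\mathbb T_{j\to o}$.

Taking real parts shows that $\psi(j)$ is a function of $\mathbb T_{j\to o}$. By (1), $\psi(o)$ is then also a function of $\mathbb T_{o\to j}$. The halves are independent, so $\psi$ is constant. The only constant in the kernel is zero. ∎

## B Proof of Theorem 1

Suppose that the theorem fails for some $\varepsilon$. A diagonal argument gives a sequence of sizes $n$ and sets $\mathcal A_n$ of simple graphs, each of probability at least $1/n$, with the following properties. Every $G\in\mathcal A_n$ has a vector $f_G\in[-1,1]^V$ with $\|f_G\|^2>\varepsilon n$. Uniformly on $\mathcal A_n$, we have $\|Af_G\|^2=o(n)$, and $G$ converges locally to $\mathbb T$.

The laws of rooted graphs with degrees at most $\Delta$ and labels in $[-1,1]$ form a compact metric space. Cover it by at most $n$ balls of radius $o(1)$, keep the ball most likely to contain the local law of $(G,f_G)$, and pass to a subsequence. We may then assume that $\Pr[\mathcal A_n]\ge n^{-2}$ and that $(G,f_G)$ converges locally, uniformly on $\mathcal A_n$, to a labeled tree $(\mathbb T,f)$. This limit satisfies (1) and
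$$
|f|\le1,\qquad\sum_jf_j=0,\qquad\mathbb Ef_o^2\ge\varepsilon.\tag{5}
$$
We will show that $f$ is determined by the tree, which Lemma 4 forbids.

Let $\mathcal T$ be the ordered list of the isomorphism classes of the unlabeled branches $\mathbb T_{j\to o}$. A subscript $\star$ denotes restriction to the star $(o,1,\dots,D)$. Let $\nu$ be the conditional law of $f_\star$ given $\mathcal T$.

Because the order of the neighbors is random, the conditional law of $(f_o,f_j)$ given $\mathcal T$ depends only on the two halves of the edge $oj$. By (1), exchanging the halves exchanges its two coordinates.

### B.1 A Gaussian Reference Field

Fix $\eta\in(0,1]$. Given the tree, let $Y$ be a centered Gaussian field, independent of $f$, with covariance
$$\operatorname{Im}\Gamma=\eta(A_{\mathbb T}^2+\eta^2)^{-1}.$$
Put $X=f+Y$, and define
$$
q_j(y)=g_jy_o^2+y_j^2/g_j,\qquad q_j'(y)=g_j'y_j^2+y_o^2/g_j'.
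$$
By (3) and (4), the inverse covariance of $(Y_o,Y_j)$ is the quadratic form $q_j+q_j'$. By (4) and the Sherman–Morrison formula, that of $Y_\star$ is
$$
Q(y)=\frac{y_o^2}{a_o}+\sum_j\frac{y_j^2}{g_j}+\frac1\eta\Big(\sum_jy_j\Big)^2
=\eta y_o^2+\frac1\eta\Big(\sum_jy_j\Big)^2+\sum_jq_j(y).\tag{6}
$$

Write $\mathsf H$ for Shannon entropy, and $\mathsf h_{\mathcal T}$ for the differential entropy of a conditional law given $\mathcal T$. Define
$$
\mathcal B(X)=\mathbb E\Big[\mathsf h_{\mathcal T}(X_\star)-\frac12\sum_j\mathsf h_{\mathcal T}(X_o,X_j)\Big],
$$
and likewise $\mathcal B(Y)$. For fixed $\eta$ the messages are bounded above and below, so all these entropies are bounded.

**Lemma 5.** *Let $\varrho$ be the expected spectral measure of $\mathbb T$ at the root. Then*
$$
\mathcal B(Y)=\tfrac12\ln(2\pi e\eta)-\tfrac12\int\ln(x^2+\eta^2)\,d\varrho(x).
$$

*Proof.* The covariance of $Y_\star$ has determinant $\eta a_o^2\prod_jg_j$. That of $(Y_o,Y_j)$ has determinant $g_jg_j'/(1+g_jg_j')^2$. By (1), the terms $\ln g_j$ and $\ln g_j'$ cancel in expectation. Thus $\mathcal B(Y)=\frac12\ln(2\pi e\eta)-\Lambda(\eta)$, where
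$$
\Lambda(\eta)=\mathbb E\Big[\ln\Big(\eta+\sum_jg_j\Big)-\frac12\sum_j\ln(1+g_jg_j')\Big].
$$
We may differentiate in $\eta$ under the expectation, since $|\dot g_j|\le\eta^{-2}$. By (1), the terms containing derivatives of messages add up to
$$\mathbb E\sum_j\dot g_j\Big(a_o-\frac{g_j'}{1+g_jg_j'}\Big),$$
which is zero by (3). Hence $\Lambda'(\eta)=\mathbb Ea_o=\int\eta(x^2+\eta^2)^{-1}d\varrho$.

So $\Lambda(\eta)$ and $\frac12\int\ln(x^2+\eta^2)\,d\varrho$ have the same derivative on $(0,\infty)$. Both equal $\ln\eta+o(1)$ as $\eta\to\infty$, so they coincide. ∎

### B.2 An Entropy Inequality Conditional on the Tree

**Lemma 6.** $\mathcal B(X)\ge\mathcal B(Y)$.

*Proof.* Let $\omega$ be uniform among the pairings whose graph lies in $\mathcal A_n$. These form a fraction $e^{-o(n)}$ of all pairings. Given $\omega$, put
$$
X^{(n)}=f_G+\chi(A)\zeta,\qquad\chi(x)=\sqrt{\eta/(x^2+\eta^2)},
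$$
where $\zeta$ is a standard Gaussian vector. Fix a mesh $\delta>0$, and let $Z=\lfloor X^{(n)}/\delta\rfloor$ coordinatewise.

The entropy of this discretization is at least the differential entropy minus $n\ln\delta$. The spectral measure of $G$ tends to $\varrho$. So Lemma 5 gives
$$
\mathsf H(Z\mid\omega)\ge n\big(\mathcal B(Y)-\ln\delta\big)-o(n).\tag{7}
$$
We now bound the same quantity from above.

*Types.* We use neighborhood types as in [4]. Fix $r\ge1$. For a half-edge $e$, let $s_r(e)$ be the isomorphism class of the depth-$r$ tree of non-backtracking walks that start at its node and do not begin with $e$. Label $e$ by $\tau(e)=(s_r(e),s_r(\omega(e)))$, where $\omega(e)$ is its partner.

A pairing is *compatible* with a labeling by ordered pairs if it joins each label $(\alpha,\beta)$ to a label $(\beta,\alpha)$. Let $\mathcal N(\tau)$ be the number of compatible pairings.

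Every pairing compatible with $\tau$ itself has labeling $\tau$. This follows by induction on $k<r$, because $s_{k+1}(e)$ is determined by the values of $s_k$ at the partners of the other half-edges of the same node.

The law of $\omega$ has relative entropy $o(n)$ with respect to a uniform pairing. The chain rule for relative entropy therefore gives
$$
\mathsf H(\omega\mid\tau)\ge\mathbb E\ln\mathcal N(\tau)-o(n).\tag{8}
$$

Consider any labeling $\tau'$ over a fixed finite alphabet that admits a compatible pairing. If $(\alpha,\beta)$ occurs $k$ times, the unordered pair $\{\alpha,\beta\}$ contributes a factor $k!$ to $\mathcal N(\tau')$ when $\alpha\ne\beta$, and $(k-1)!!$ when $\alpha=\beta$. Let $S=(\mu+o(1))n$ be the number of half-edges. Stirling's formula gives
$$
\ln\mathcal N(\tau')=\frac S2\Big(\ln S-1-\mathsf H(\text{empirical law of }\tau')\Big)+O(\ln n).\tag{9}
$$

*Stars.* Let $\hat Z_v$ list $Z_v$ and then the values of $Z$ at the neighbors of $v$, in the order of its half-edges. Let $\tau_v$ list the labels of those half-edges. Given $\omega$, the arrays $Z$ and $\hat Z$ determine each other. Hence
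$$
\mathsf H(Z\mid\omega)=\mathsf H(\hat Z\mid\tau)-\mathsf H(\omega\mid\tau)+\mathsf H(\omega\mid\tau,\hat Z).\tag{10}
$$
By subadditivity and concavity, $\mathsf H(\hat Z\mid\tau)\le n\,\mathsf H(\hat Z_v\mid\tau_v)$, where $v$ is a uniformly random node.

Form $\tau^+$ by appending to the two entries of each label the values of $Z$ at the corresponding endpoints, clipped to $[-k,k]$. This labeling is determined by $(\tau,\hat Z)$, and $\omega$ is compatible with it. So $\mathsf H(\omega\mid\tau,\hat Z)\le\mathbb E\ln\mathcal N(\tau^+)$. Combining (7)–(10),
$$
\mathcal B(Y)-\ln\delta\le\mathsf H(\hat Z_v\mid\tau_v)
-\frac\mu2\,\mathbb E\big[\mathsf H(\text{emp. law of }\tau^+)-\mathsf H(\text{emp. law of }\tau)\big]+o(1).\tag{11}
$$

*Limits.* Replacing $\chi$ by a polynomial within $\gamma$ of it on $[-\Delta,\Delta]$ changes each Gaussian coordinate by at most $\gamma$ in $L^2$, both on $G$ and on $\mathbb T$. For a polynomial, the field is local and has finite-range dependence given $G$. Given $G$, the half-edge orders are independent and uniform.

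Chebyshev's inequality now shows that the empirical law of $(\tau_v,\hat Z_v)$ converges in probability to its counterpart on the tree. The boundaries of the mesh cells have probability zero in the limit. Second moments are uniformly bounded, so the entropies in (11) converge.

Let $n\to\infty$, then $k\to\infty$, and then $r\to\infty$. In the last step, the conditioning $\sigma$-fields increase to those generated by $\mathcal T$ and by the two halves of an edge. The conditional entropies converge because the discretized variables have finite entropy. With $Z=\lfloor X/\delta\rfloor$ on the tree, we obtain
$$
\mathcal B(Y)-\ln\delta\le\mathbb E\Big[\mathsf H_{\mathcal T}(Z_\star)-\frac12\sum_j\mathsf H_{\mathcal T}(Z_o,Z_j)\Big].
$$

For a vector in $\mathbb R^p$ with a density and finite variance, its discretized entropy plus $p\ln\delta$ decreases to its differential entropy along dyadic meshes [18]. Here the net dimension is $(D+1)-D=1$, so the terms in $\ln\delta$ cancel. Monotone convergence, applied to the star and edge terms separately, completes the proof. ∎

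### B.3 Comparing Stars with Edges

For $s\in[0,1]$, put $X^s=\sqrt s\,f+Y$ and
$$
m^s=\mathbb E[f_\star\mid X^s_\star,\mathcal T],\qquad
m^{s,j}=\mathbb E[(f_o,f_j)\mid X^s_o,X^s_j,\mathcal T].
$$
With $g=(g_1,\dots,g_D)$, define
$$
\Phi(\nu,g,\eta)=\int_0^1\sum_j\frac1{g_j}\,\mathbb E\big[(m^s_j-m^{s,j}_j)^2\bigm|\mathcal T\big]\,ds .
$$
This measures how much better the whole star predicts $f_j$ than the edge $oj$ does.

**Lemma 7.** $\mathbb E\,\Phi(\nu,g,\eta)\le\eta$.

*Proof.* We use the identity of Guo, Shamai and Verdú [13]. If $f$ is a bounded random vector and $Y$ is an independent Gaussian vector with inverse covariance form $Q$, then
$$
\mathsf h(f+Y)-\mathsf h(Y)=\frac12\int_0^1\mathbb E\,Q\big(f-\mathbb E[f\mid\sqrt sf+Y]\big)\,ds .
$$
Apply it, given $\mathcal T$, to the star and to each edge:
$$
2\big(\mathcal B(X)-\mathcal B(Y)\big)=\int_0^1\mathbb E\Big[Q(f-m^s)-\frac12\sum_j(q_j+q_j')(f-m^{s,j})\Big]ds .
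$$
We simplify this in three steps.

- By (1), the forms $q_j$ and $q_j'$ contribute equally.
- By (5), $\sum_j(f_j-m^s_j)=0$. So the term in $1/\eta$ in (6) vanishes.
- By orthogonality of conditional expectations, given $\mathcal T$,
$$\mathbb E\,q_j(f-m^{s,j})=\mathbb E\,q_j(f-m^s)+\mathbb E\,q_j(m^s-m^{s,j}).$$

Together with Lemma 6, these give
$$
0\le\int_0^1\mathbb E\Big[\eta(f_o-m^s_o)^2-\sum_jq_j(m^s-m^{s,j})\Big]ds\le\eta-\mathbb E\,\Phi .\qquad∎
$$

**Lemma 8.** *Let $D\ge3$, and let $\nu$ be a law on $[-1,1]^{D+1}$ supported in $\Sigma=\{y:\sum_jy_j=0\}$. Then $\Phi(\nu,\cdot,\cdot)$ extends continuously to $(0,\infty)^D\times[0,1]$. If $\Phi(\nu,g,0)=0$ for some $g$, then $(f_1,\dots,f_D)$ is constant under $\nu$.*

*Proof.* Put $\langle f,y\rangle=f_oy_o/a_o+\sum_jf_jy_j/g_j$. Since $\nu$ is supported in $\Sigma$, the posterior law given $X^s_\star=y$ is proportional to
$$
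\exp\big(\sqrt s\,\langle f,y\rangle-\tfrac s2\langle f,f\rangle\big)\,\nu(df).\tag{12}
$$
The posterior given an edge has the same form, with the bilinear form $f_oy_o/a_o+f_jy_j/a_j$.

The quantities $a_o=(\eta+\sum_kg_k)^{-1}$ and $a_j=g_j(1-a_og_j)$ are positive and continuous up to $\eta=0$. The covariance of $Y_\star$ in (4) is also continuous there. Posterior means are bounded, so dominated convergence gives the continuous extension.

Suppose that $\Phi(\nu,g,0)=0$, and fix $s>0$ at which the integrand vanishes. At $\eta=0$, the vector $X^s_\star$ has a positive density on $\Sigma$. Hence, throughout $\Sigma$,
$$m^s_j(y)=\phi_j(y_o,y_j),$$
where the edge posterior means $\phi_j$ are smooth and bounded. Also, $\sum_j\phi_j(y_o,y_j)=0$ on $\Sigma$.

Differentiate this identity in the direction that increases $y_j$ and decreases $y_k$:
$$\partial_2\phi_j(y_o,y_j)=\partial_2\phi_k(y_o,y_k).$$
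Since $D\ge3$, the coordinates $y_j$ and $y_k$ can be chosen freely. Thus $\phi_j$ is affine in $y_j$. Being bounded, it is constant in $y_j$.

So $m^s_j$ has zero derivative in every direction $z\in\Sigma$ with $z_o=0$. By (12), that derivative is $\sqrt s$ times the posterior covariance of $f_j$ and $\langle f,z\rangle$. Multiplying by $z_j/g_j$ and summing over $j$ shows that $\langle f,z\rangle$ has zero posterior variance. The posterior is equivalent to $\nu$, so $\langle f,z\rangle$ is constant on the support of $\nu$.

For $f,f'$ in that support, take $z=(0,f_1-f_1',\dots,f_D-f_D')$. This gives $\sum_j(f_j-f_j')^2/g_j=0$. ∎

### B.4 Conclusion of the Proof

Let $\mathcal F$ be the event that $(f_1,\dots,f_D)$ is not constant under $\nu$. Neither $\nu$ nor $\mathcal F$ depends on $\eta$.

Suppose that $\Pr[\mathcal F]=2p>0$. By Lemma 3, there is $B$ such that $g\in[1/B,B]^D$ with probability at least $1-p$, for every $\eta\le1$. On $\mathcal F$, Lemma 8 shows that the minimum of $\Phi(\nu,\cdot,\eta)$ over this box has a positive limit as $\eta\downarrow0$. Hence
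$$
\liminf_{\eta\downarrow0}\Pr\big[\Phi(\nu,g,\eta)>\sqrt\eta\big]\ge p .
$$
Lemma 7 and Markov's inequality bound the same probability by $\sqrt\eta$. Therefore $\Pr[\mathcal F]=0$.

It follows that, under the edge law, $f_j$ is a function of the two halves. By (1), so is $f_o$. The order of the neighbors carries no information about $f_o$, so $f_o=\psi(\mathbb T,o)$ for a bounded function $\psi$. By (1) again, $f_j=\psi(\mathbb T,j)$ for every $j$.

Now (5) and Lemma 4 give $\psi=0$, which contradicts $\mathbb Ef_o^2\ge\varepsilon$. This proves Theorem 1. ∎

## C Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We first prove a standard expansion bound. Put $\gamma=0.1/(1+\Delta)$, and let $e(S)$ be the number of edges inside a set $S$.

In a uniform pairing, and for $k/n$ small, the probability that some set of $k$ nodes spans at least $(1+\gamma)k$ edges is at most
$$
\binom nk2^{\Delta k}\Big(\frac{\Delta k}n\Big)^{(1+\gamma)k}
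\le\Big(3\cdot2^\Delta\Delta^{1+\gamma}(k/n)^\gamma\Big)^k .
$$
Indeed, choose the set and one half-edge from each of $\lceil(1+\gamma)k\rceil$ such edges, and reveal their partners one at a time. For small $\sigma'>0$, these bounds sum to $o(1)$ over $1\le k\le\sigma'n$. The conclusion survives conditioning on simplicity.

Write $N(S)=\bigcup_{u\in S}N(u)$. W.h.p., every $S$ with $|S|\le\sigma'n/(1+\Delta)$ satisfies
$$
\sum_{u\in S}R_u\le e(S\cup N(S))+e(S\cap N(S))\le(1+\gamma)\big(|S|+|N(S)|\big).
$$
Subtracting $|N(S)|$ gives
$$
\sum_v\big(|N(v)\cap S|-1\big)_+\le1.1\,|S|.\tag{13}
$$

Let $\sigma=\sigma'/((1+\Delta)(1+\Delta^2))$ and $W=W_t$. Call a neighbor $v$ of $u$ *misleading for $u$* if $v$ has a neighbor in $W\setminus\{u\}$. Let $b_u$ be the number of such neighbors, and let $U=\{u:b_u\ge3\}$. Since $|U|\le\Delta^2|W|$, inequality (13) applies to $S=W\cup U$.

A node with $k\ge1$ neighbors in $W$ and $k'$ neighbors in $U\setminus W$ contributes $k-1+k'\ge\frac k2\mathbf 1[k\ge2]+k'$ to the left side. Therefore
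$$
\frac12\sum_{u\in W}b_u+\sum_{u\in U\setminus W}b_u\le1.1\big(|W|+|U\setminus W|\big).
$$
On $U$ we have $b_u-1.1\ge b_u/2$. Hence $\sum_{u\in U}b_u\le2.2|W|$.

At most $\Delta L$ nodes have a neighbor who reports falsely. Any other node $u$ lies in $W_{t+1}$ only if at least three of its five chosen neighbors are misleading. This requires $u\in U$, and $|U|\le2.2|W|/3\le\frac34|W|$. By Markov's inequality, it has probability at most $5b_u/(3d)$. These probabilities sum over $U$ to at most $11|W|/(3d)\le4|W|/d$. ∎

*Proof of Lemma 2.* Suppose that Assumption 1 fails. Then $M$ has an interior maximizer $x$ with $M(x)\ge0$. Put $y=\bar x$. We have
$$
M(x)=\varphi(1-y)+\varphi(1-x)+\mu xy-1,\qquad M'(x)=\varphi''(1-x)(\bar y-x).
$$
Thus $\bar y=x$ and $M(y)=M(x)$, so we may assume $x\le y$. Then $x\le(1-x)^{d-1}$. Since $d^{1/d}\le\ln d$ for $d\ge5$, this implies $x\le(\ln d)/d$.

Let $B\sim\operatorname{Bin}(D,x)$. Using $M(x)\ge0$ and $\Pr[B=1]=\mu xy$,
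$$
d\Pr[B\ge2]\le d\,\varphi(1-y)\le(1-y)\varphi'(1-y)=\mu x(1-y)=\mathbb E[B;\,B\ge2].
$$
Put $\pi_k=\Pr[\operatorname{Bin}(k,x)\ge2]$. Conditioning on the position of the second success gives $\mathbb E[B\mid B\ge2,D=k]<2+kx$. Hence
$$
(d-2)\,\mathbb E\pi_D<x\,\mathbb E[D\pi_D].\tag{14}
$$

In case (a), $xD\le\Delta(\ln d)/d\le d-2$, which contradicts (14).

In case (b), let $t=\max(d,\lceil2/x\rceil)$, so that $tx\le\max(3,\ln d)$. A binomial variable with mean at least two has median at least two, so $\pi_k\ge1/2$ for $k\ge t$. Therefore
$$
\mathbb E[D\pi_D]\le t\,\mathbb E[\pi_D;\,D<t]+\theta t\Pr[D\ge t]\le2\theta t\,\mathbb E\pi_D .
$$
With (14), this gives $d-2<2\theta\max(3,\ln d)$, again a contradiction. ∎
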